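\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rzero}{\mathcal{R}_0}
\newcommand{\rbar}{\overline{\mathcal{R}}_0}
\newcommand{\abar}{\bar{\alpha}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\Large\bfseries Sharp bounds for the basic reproduction number\\ under periodic commuting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
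\maketitle

\begin{abstract}
We study the SIR model of Moschen and Aronna, in which the residents of a network of cities alternate between home and work.
Their bounds for the basic reproduction number replace this alternation by its average.
We bound the reproduction number $\rzero$ of the periodic model itself.
For every network and every day--night schedule, $\rzero$ lies between the averaged value $\rbar$ and $\kappa(\tau)\rbar$.
Here $\tau$ is the period divided by the mean infectious time, and $\kappa(\tau)\le 1+\tau^2/192$ is explicit.
The constant is the best possible for every $\tau$, and a metropolitan area attains it.
When commuting flows and infection rates are arbitrary periodic functions, the best constant is $(\tau/2)\coth(\tau/2)$.
We also sharpen the bounds for $\rbar$ on general networks.
Our lower and upper bounds for $\rbar$ coincide in metropolitan areas, and for five or more cities their common value has no general expression by radicals.
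For a daily cycle and an infectious time of one week, one scalar equation thus determines the periodic $\rzero$ of any metropolitan area to within $0.011\%$.
\end{abstract}

\section{Introduction}

A commuter meets one set of people at night and another during the day.
An infection in a large urban region therefore spreads on a contact network that changes twice a day.
Whether it can invade is decided by the basic reproduction number $\rzero$, which is usually computed after averaging the day and night contacts.
This raises two questions: how the averaged number depends on the commuting data, and how far it can be from the true one.

The first question goes back to the multi-city models of Sattenspiel and Dietz (1995) and Arino and van den Driessche (2003)~\cite{SD,AvdD}.
Rapaport and Mimouni (2023) obtained an explicit formula in a two-patch model with commuters~\cite{RM}.
Moschen and Aronna (2024)~\cite{MA} studied an arbitrary number of cities, using the daytime mixing of Nonato et al.\ (2022)~\cite{Nonato}.
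They placed the reproduction number between the smallest and the largest of certain averages $w_i$ of the local reproduction numbers.
For metropolitan areas they gave a second pair of bounds, and left open both tighter bounds and a closed-form expression.
Bizzotto, Ball and Britton (2026) showed that, under detailed balance, the smallest row sum of a next-generation matrix can be replaced in the lower bound by the weighted quadratic mean of the row sums~\cite{BBB}.
All these estimates concern autonomous systems.
In particular, the model of~\cite{MA} has a periodic day--night function $\alpha(t)$, but its two theorems treat $\alpha$ as a constant.

For periodic systems, $\rzero$ was defined by Baca\"er and Guernaoui (2006) and Wang and Zhao (2008)~\cite{BG,WZ}.
Bliman, Sangar\'e and Savadogo (2024) developed this theory for commuting populations, and stressed that averaging may be misleading~\cite{BSS}.
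Under symmetric coupling, averaging tends to underestimate growth.
Hutson, Shen and Vickers (2001) proved this for parabolic equations~\cite{HSV}, and Speidel et al.\ (2016) studied the effect on temporal contact networks~\cite{Speidel}.
For patch models, Liu, Lou and Song (2022), Katriel (2022), and Bena\"im et al.\ (2024) described how growth depends on the period and on migration~\cite{LLS,Katriel,BLSS}.
The standard upper estimate in that setting is the time average of the instantaneous principal eigenvalue.
In the commuting model, it only shows that averaging loses at most a factor of two.

In this work we determine the largest possible loss exactly.
The proof uses the fact that mixing at common workplaces produces positive semidefinite transmission matrices.
This reduces the problem to a reverse inequality of Golden--Thompson type.
The closest inequalities we know use the Specht ratio~\cite{FMPS,BS}, and give a relative error of first order in the period.
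The sharp error is of second order.

\subsection{Contributions}

We improve Theorems~2.1 and~2.2 of~\cite{MA} in three ways.
As in that paper, the recovery and death rates are constant and common to all cities.

\begin{itemize}
\item We bound the periodic $\rzero$ for every network and every day--night schedule, with an explicit constant that is optimal for each period (Theorems~\ref{thm:main} and~\ref{thm:sharp}). The upper bound $\max_i w_i$ of~\cite{MA} can fail in the periodic model, and this constant is exactly the correction it needs.
\item We give bounds for the averaged model that improve those of~\cite{MA} and become an equality in metropolitan areas (Theorems~\ref{thm:main} and~\ref{thm:hub}). We also rule out a formula by radicals for five or more cities (Proposition~\ref{prop:radicals}).
\item We find the optimal constant when all commuting flows and infection rates may vary periodically (Theorem~\ref{thm:general}). This includes the route-dependent commuting times suggested in~\cite[Appendix~D]{MA}.
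\end{itemize}

\section{Methods}

We recall the model and then state the bounds.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Epidemiological modeling}

There are $K$ cities, with populations $n_i>0$ and infection rates $\beta_i\ge0$.
A fraction $p_{ik}$ of the residents of city $i$ works in city $k$, and the matrix $P=(p_{ik})$ has row sums $1$.
The daytime population of city $k$ and its infectious proportion are
\[
P_k^{\eff}=\sum_{j=1}^K p_{jk}n_j,\qquad I_k^{\eff}=\frac1{P_k^{\eff}}\sum_{j=1}^K p_{jk}n_jI_j .
\]
Cities with $P_k^{\eff}=0$ are omitted from all sums over workplaces.
With recovery rate $\gamma>0$ and birth and death rate $\mu>0$, the model of~\cite{MA} is
\begin{equation}\label{eq:model}
\begin{gathered}
S_i'=\mu-\lambda_iS_i-\mu S_i,\qquad I_i'=\lambda_iS_i-(\gamma+\mu)I_i,\qquad R_i'=\gamma I_i-\mu R_i,\\
\lambda_i=\alpha(t)\beta_iI_i+(1-\alpha(t))\sum_{k}p_{ik}\beta_kI_k^{\eff}.
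\end{gathered}
\end{equation}

A \emph{schedule} is a measurable $T$-periodic function $\alpha:\R\to[0,1]$, and $\abar$ denotes its mean.
A \emph{block schedule} equals $1$ during one night of length $\abar T$ and $0$ during the rest of the period.
The example given in~\cite{MA} is a block schedule with $T=1$ and $\abar=1/2$.
A working week followed by a weekend at home is a schedule with $T=7$.
We write
\[
\nu=\gamma+\mu,\qquad \tau=\nu T,\qquad \rzero^i=\frac{\beta_i}{\nu},\qquad
w_i=\abar\,\rzero^i+(1-\abar)\sum_kp_{ik}\rzero^k .
\]
We assume that some $w_i$ is positive, since otherwise there is no transmission.

\begin{assumption}[Metropolitan area, as in~\cite{MA}]\label{ass:metro}
City $1$, the capital, has the largest population, and $p_{ik}=0$ unless $k\in\{1,i\}$.
\end{assumption}

This assumption is in force only where we say so.

\subsection{The basic reproduction number}

At the disease-free equilibrium, the infectious compartments have the linearization $\boldsymbol I'=(F(t)-\nu\,\Id)\boldsymbol I$, where $F_{ij}=\partial\lambda_i/\partial I_j$.
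We denote by $\rzero$ the reproduction number of this periodic system, whose definition is recalled in Appendix~\ref{app:r0}.
The averaged reproduction number is
\[
\rbar=\frac1\nu\,\rho\left(\frac1T\int_0^TF(t)\,dt\right),
\]
where $\rho$ is the spectral radius.
The two numbers agree when $\alpha$ is constant.
In this notation, \cite[Theorem~2.1]{MA} states that
\begin{equation}\label{eq:old}
\min_iw_i\le\rbar\le\max_iw_i .
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\max_{0\le s\le1}\kappa_s(\tau),\qquad
\kappa_s(\tau)=\frac1{1+s}\left(1+\frac{\tanh(s\tau/4)}{\tanh(\tau/4)}\right).
\end{equation}

\begin{theorem}\label{thm:main}
For every network and every schedule, system~\eqref{eq:model} satisfies
\begin{equation}\label{eq:main}
\frac{\sum_in_iw_i^2}{\sum_in_iw_i}\;\le\;\rbar\;\le\;\rzero\;\le\;\kappa(\tau)\,\rbar\;\le\;\kappa(\tau)\max_iw_i ,
\end{equation}
and $1<\kappa(\tau)\le\min\{2,\,1+\tau^2/192\}$.
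Among all schedules with given $T$ and $\abar$, the block schedules maximize $\rzero$.
\end{theorem}

The main assertion is the third inequality.
Its constant does not depend on the number of cities, their populations, their infection rates or the commuting matrix.
The second inequality is the averaging principle mentioned in the Introduction, and we claim no novelty for it.

The leftmost term is the classical reproduction number for proportionate mixing~\cite{AM}.
By the Cauchy--Schwarz inequality, it is at least the bound $(\sum_in_iw_i^2/\sum_in_i)^{1/2}$ of~\cite[Theorem~3.2]{BBB}, which is in turn at least $\min_iw_i$.
Both comparisons are strict unless all the $w_i$ are equal.

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $\nu>0$ and $T>0$.
\begin{enumerate}
\item[(i)] For a block schedule with $\abar=1/2$, the ratio $\rzero/\rbar$ takes every value in $[1,\kappa(\tau)]$ on networks satisfying Assumption~\ref{ass:metro}.
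\item[(ii)] For a block schedule with any $\abar\in(0,1/2]$, there is a network of three cities with $\rzero=\kappa(\tau)\rbar=\kappa(\tau)\max_iw_i$.
\item[(iii)] For $K\ge2$, any populations and any nonzero vector $w\ge0$, there is a network with these data and $\alpha\equiv0$ for which $\rzero=\sum_in_iw_i^2/\sum_in_iw_i$.
\end{enumerate}
\end{theorem}

\begin{remark}
Multiplying all the $\beta_i$ by a constant multiplies $\rzero$, $\rbar$ and $w$ by that constant.
Part~(ii) therefore gives networks in which every $w_i$ is below $1$ and yet $\rzero>1$.
The extremal networks have some zero parameters.
Since all the quantities are continuous in $(\beta,P)$, the constant $\kappa(\tau)$ cannot be lowered by requiring positive parameters.
The best constant for a prescribed night fraction $\abar>1/2$ is given in Appendix~\ref{app:ext}.
\end{remark}

We next refine the estimates of $\rbar$ by treating one workplace exactly.
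Choose a city $h$ with $P_h^{\eff}>0$, and set
\begin{gather*}
c_i=(1-\abar)\,\rzero^h\,\frac{n_ip_{ih}^2}{P_h^{\eff}},\\
d_i^-=\abar\,\rzero^i+(1-\abar)\sum_{k\ne h}\frac{n_ip_{ik}^2}{P_k^{\eff}}\,\rzero^k,\qquad
d_i^+=\abar\,\rzero^i+(1-\abar)\sum_{k\ne h}p_{ik}\rzero^k .
\end{gather*}
For $d\in\R^K$, let
\[
\Theta(d)=\inf\Big\{x>\max_id_i:\ \sum_i\frac{c_i}{x-d_i}<1\Big\}.
\]
When all the $c_i$ are positive, $\Theta(d)$ is the largest root of $\sum_ic_i/(x-d_i)=1$.
This is the classical secular equation of a diagonal plus rank-one matrix~\cite{Golub}.

\begin{theorem}\label{thm:hub}
For every network, every schedule and every such $h$,
\[
\Theta(d^-)\le\rbar\le\Theta(d^+)\le\max_iw_i,
\qquad\text{and hence}\qquad
\Theta(d^-)\le\rzero\le\kappa(\tau)\,\Theta(d^+).
\]
Under Assumption~\ref{ass:metro} and with $h=1$, the vectors $d^-$ and $d^+$ are equal to the same vector $d$, with $d_1=\abar\rzero^1$ and $d_i=(\abar+(1-\abar)p_{ii})\rzero^i$ for $i\ge2$. In that case
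\[
\rbar=\Theta(d)\le\rzero\le\kappa(\tau)\,\Theta(d).
\]
\end{theorem}

The metropolitan bounds of~\cite[Theorem~2.2]{MA} are the estimates $\max_id_i\le\Theta(d)\le\max_id_i+\sum_ic_i$.
If a closed form is understood as a formula by radicals, the question left open there has a negative answer.

\begin{proposition}\label{prop:radicals}
For each $K\ge5$ there is a network with rational parameters, satisfying Assumption~\ref{ass:metro}, for which $\rbar$ cannot be expressed by radicals over $\mathbb Q$.
\end{proposition}

\subsection{General commuting patterns and vaccination}

Suppose now that a fraction $\pi_{ik}(t)\ge0$ of the residents of city $i$ is at work in city $k$ at time $t$, with $\sum_k\pi_{ik}(t)\le1$.
The others are at home.
Define $P_k^{\eff}(t)$ and $I_k^{\eff}(t)$ with $\pi_{jk}(t)$ in place of $p_{jk}$, and replace the force of infection in~\eqref{eq:model} by
\begin{equation}\label{eq:general}
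\lambda_i=\Big(1-\sum_k\pi_{ik}(t)\Big)\beta_i(t)I_i+\sum_k\pi_{ik}(t)\beta_k(t)I_k^{\eff}(t).
\end{equation}
The functions $\pi_{ik}$ and $\beta_k\ge0$ are bounded, measurable and $T$-periodic.
Constant rates and $\pi_{ik}=(1-\alpha)p_{ik}$ give back~\eqref{eq:model}.
The choice $\pi_{ik}=(1-\alpha_{ik})p_{ik}$ gives each route its own timetable.

\begin{theorem}\label{thm:general}
For the force of infection~\eqref{eq:general}, if $\rbar>0$, then
\[
\rbar\le\rzero\le\frac\tau2\coth\Big(\frac\tau2\Big)\,\rbar\le\Big(1+\frac{\tau^2}{12}\Big)\rbar .
\]
For each $\tau>0$, no constant smaller than $(\tau/2)\coth(\tau/2)$ is valid for all $K$, even if the infection rates are constant in time.
\end{theorem}

Finally, return to~\eqref{eq:model} and vaccinate the susceptible residents of city $i$ at a constant rate $u_i\ge0$, as in~\cite{MA}.
This moves a flow $u_iS_i$ from $S_i$ to $R_i$.
Let $\rzero(u)$ and $\rbar(u)$ be the reproduction numbers at the new disease-free equilibrium, where $S_i=\mu/(\mu+u_i)$.

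\begin{corollary}\label{cor:vac}
For all constant rates $u$, we have $\rbar(u)\le\rzero(u)\le\kappa(\tau)\rbar(u)$.
If $u^*$ minimizes $\rbar$ over a set $U$ of constant rates, then $\rzero(u^*)\le\kappa(\tau)\inf_{u\in U}\rzero(u)$.
\end{corollary}

\section{Results}

We evaluate the bounds with the parameters $\gamma=1/7$ and $\mu=3.6\cdot10^{-5}$ used in~\cite{MA}.
No proof depends on these values.

\subsection{Size of the averaging error}

For a daily schedule, $\tau\approx0.1429$ and $\kappa(\tau)<1.00011$.
For a weekly schedule, $\tau\approx1.0003$ and $\kappa(\tau)<1.0053$.
For arbitrary daily variation of the flows and infection rates, the constant of Theorem~\ref{thm:general} is below $1.0018$.
These figures hold on every network, however large the infection rates are.

\subsection{A metropolitan area with five cities}

Table~\ref{tab:bounds} treats mobility scenario~(II) of~\cite{MA}.
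The earlier bounds, taken together, leave an interval of length about $0.19$, and they apply only to constant $\alpha$.
Theorem~\ref{thm:hub} gives $\rbar\approx2.6882$, and an interval of length at most $0.0004$ that contains $\rzero$ for every daily schedule with the given mean.

\begin{table}[htbp]
\centering
\begin{tabular}{llcc}
\toprule
Estimate & Valid for & Lower bound & Upper bound\\
\midrule
\cite[Theorem 2.1]{MA} & constant $\alpha$ & 1.0021 & 2.7993\\
\cite[Theorem 2.2]{MA} & constant $\alpha$ & 1.7915 & 2.7089\\
\cite[Theorem 3.2]{BBB}, row sums & constant $\alpha$ & 2.5173 & 2.7993\\
Theorem~\ref{thm:main}, outer terms & every daily schedule & 2.5735 & 2.7996\\
Theorem~\ref{thm:hub} & every daily schedule & 2.6881 & 2.6885\\
\bottomrule
\end{tabular}
\caption{\textbf{Bounds for $\rzero$ in a metropolitan area.}
Here $\beta=(0.4,0.25,0.2,0.15,0.1)$, $n=10^5\cdot(50,10,10,1,1)$, $\abar=0.64$ and $p_{i1}=0.4$ for $i\ge2$.
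The values are rounded outwards.}
\label{tab:bounds}
\end{table}

\section{Discussion}

Averaging the day--night cycle never overestimates the reproduction number of~\eqref{eq:model}, and the worst underestimate is exactly the factor $\kappa(\tau)$.
Thus $\rbar<1$ does not imply $\rzero<1$, whereas $\rbar<1/\kappa(\tau)$ does, and no smaller margin works for all networks.
For infections lasting several days this margin is very small.
This justifies using the averaged model to compute thresholds and to choose constant vaccination rates that minimize $\rzero$.

The worst case has a simple form: transmission occurs only in the capital, and all residents of the other cities spend half of each day there.
When different groups may commute at different times, the loss can be larger.
It is then approached by many overlapping shifts at a single workplace.

Our proofs use a single infectious compartment, with the same exit rate in all cities.
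They do not cover latent periods or city-dependent recovery rates.
They also concern the invasion threshold only, and not the finite-horizon control problem of~\cite{MA}.

\begin{thebibliography}{99}

\bibitem{AM} R.~M. Anderson and R.~M. May. \emph{Infectious Diseases of Humans: Dynamics and Control}. Oxford University Press, 1991.

\bibitem{AvdD} J.~Arino and P.~van den Driessche. A multi-city epidemic model. \emph{Math. Popul. Stud.}, 10:175--193, 2003.

\bibitem{BG} N.~Baca\"er and S.~Guernaoui. The epidemic threshold of vector-borne diseases with seasonality. \emph{J. Math. Biol.}, 53:421--436, 2006.

\bibitem{BLSS} M.~Bena\"im, C.~Lobry, T.~Sari, and \'E.~Strickler. When can a population spreading across sink habitats persist? \emph{J. Math. Biol.}, 88:19, 2024.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BBB} A.~Bizzotto, F.~Ball, and T.~Britton. Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known. arXiv:2602.23885, 2026.

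\bibitem{BSS} P.-A. Bliman, B.~Sangar\'e, and A.~Savadogo. A framework for the modelling and the analysis of epidemiological spread in commuting populations. arXiv:2408.15634, 2024.

\bibitem{BS} J.-C. Bourin and Y.~Seo. Reverse inequality to Golden--Thompson type inequalities: comparison of $e^{A+B}$ and $e^Ae^B$. \emph{Linear Algebra Appl.}, 426:312--316, 2007.

\bibitem{FMPS} T.~Furuta, J.~Mi\'ci\'c Hot, J.~Pe\v{c}ari\'c, and Y.~Seo. \emph{Mond--Pe\v{c}ari\'c Method in Operator Inequalities}. Element, Zagreb, 2005.

\bibitem{Golub} G.~H. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Rev.}, 15:318--334, 1973.

\bibitem{HSV} V.~Hutson, W.~Shen, and G.~T. Vickers. Estimates for the principal spectrum point for certain time-dependent parabolic operators. \emph{Proc. Amer. Math. Soc.}, 129:1669--1679, 2001.

\bibitem{Katriel} G.~Katriel. Dispersal-induced growth in a time-periodic environment. \emph{J. Math. Biol.}, 85:24, 2022.

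\bibitem{Kingman} J.~F.~C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.}, 12:283--284, 1961.

\bibitem{LLS} S.~Liu, Y.~Lou, and P.~Song. A new monotonicity for principal eigenvalues with applications to time-periodic patch models. \emph{SIAM J. Appl. Math.}, 82:576--601, 2022.

\bibitem{MA} L.~M. Moschen and M.~S. Aronna. Optimal vaccination strategies on networks and in metropolitan areas. arXiv:2402.00207, 2024.

\bibitem{Nonato} L.~G. Nonato, P.~Peixoto, T.~Pereira, C.~Sagastiz\'abal, and P.~J.~S. Silva. Robot Dance: a mathematical optimization platform for intervention against COVID-19 in a complex network. \emph{EURO J. Comput. Optim.}, 10:100025, 2022.

\bibitem{RM} A.~Rapaport and I.~Mimouni. The role of permanently resident populations in the two-patches SIR model with commuters. \emph{Bull. Math. Biol.}, 85:3, 2023.

\bibitem{SD} L.~Sattenspiel and K.~Dietz. A structured epidemic model incorporating geographic mobility among regions. \emph{Math. Biosci.}, 128:71--91, 1995.

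\bibitem{Speidel} L.~Speidel, K.~Klemm, V.~M. Egu\'iluz, and N.~Masuda. Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model. \emph{New J. Phys.}, 18:073013, 2016.

\bibitem{WZ} W.~Wang and X.-Q. Zhao. Threshold dynamics for compartmental epidemic models in periodic environments. \emph{J. Dynam. Differential Equations}, 20:699--717, 2008.

\end{thebibliography}

\appendix

\section{The basic reproduction number for periodic models}\label{app:r0}

Following~\cite{BG,WZ}, $\rzero$ is the spectral radius of the operator
\[
(\mathcal L\psi)(t)=\int_{-\infty}^te^{-\nu(t-s)}F(s)\psi(s)\,ds
\]
on continuous $T$-periodic functions with values in $\mathbb C^K$.
It is unchanged when $F$ is conjugated by a constant matrix.
In all our models, $F(t)$ is conjugate in this way to $\nu G(t)$, where $G(t)$ is symmetric with nonnegative entries.
If $\overline G$ is the mean of $G$, then $\rbar=\rho(\overline G)$.
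Let $\Phi(z)$ be the solution matrix over $[0,T]$ of $x'=z\nu G(t)x$, and put
\[
\varphi(z)=\log\rho(\Phi(z)).
\]

We use Kingman's theorem~\cite{Kingman}: if each entry of a square matrix is either identically zero or a log-convex function on a convex set, then the same is true of its spectral radius.
The characterization of $\rzero$ in the next lemma is that of~\cite{WZ}.
We include a proof because our coefficients are only measurable.

\begin{lemma}\label{lem:char}
Let $G$ be bounded, measurable, $T$-periodic and symmetric, with nonnegative entries and $\overline G\ne0$.
Then $\varphi$ is continuous and strictly increasing on $[0,\infty)$, and
\[
\varphi(z)\ge z\tau\rbar,\qquad\varphi(1/\rzero)=\tau .
\]
In particular, $\rbar\le\rzero$.
\end{lemma}

\begin{proof}
Let $y\ge0$ be a unit eigenvector of $\overline G$ for the eigenvalue $\rbar>0$.
For $z\ge0$, the solution with $x(0)=(1,\dots,1)$ is positive. By symmetry of $G$,
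\[
\frac d{dt}\sum_iy_i^2\log x_i=\frac{z\nu}2\sum_{i,j}G_{ij}\Big(y_i^2\frac{x_j}{x_i}+y_j^2\frac{x_i}{x_j}\Big)\ge z\nu\,y^\top G(t)y .
\]
Integrating over $m$ periods gives $\log\max_ix_i(mT)\ge mz\tau\rbar$.
Gelfand's formula then gives $\varphi(z)\ge z\tau\rbar$.

By Picard iteration, $\Phi(z)$ is an entire power series whose coefficients are nonnegative matrices.
Hence $\varphi$ is continuous and nondecreasing on $[0,\infty)$, and $\rho(\Phi(z))\le\rho(\Phi(|z|))$ for complex $z$.
By Kingman's theorem, $s\mapsto\varphi(e^s)$ is convex.
It is also positive and tends to $0$ as $s\to-\infty$, so it is strictly increasing.
Thus there is a unique $z_*>0$ with $\varphi(z_*)=\tau$.

The operator $\mathcal L$ is compact by the Arzel\`a--Ascoli theorem.
A number $1/z$ is an eigenvalue of $\mathcal L$ exactly when $\psi'=(zF-\nu\,\Id)\psi$ has a nonzero $T$-periodic solution, that is, when $e^\tau$ is an eigenvalue of $\Phi(z)$.
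This forces $\varphi(|z|)\ge\tau$, and so $|z|\ge z_*$.
It does occur for $z=z_*$, by the Perron--Frobenius theorem.
Therefore $\rzero=1/z_*$.
\end{proof}

The linearized system has principal Floquet multiplier $e^{\varphi(1)-\tau}$.
By the lemma, it decays if $\rzero<1$ and has a growing solution if $\rzero>1$.

\subsection{The symmetric form of our model}

Let $N=\diag(n_i)$ and $G=\nu^{-1}N^{1/2}FN^{-1/2}$. This symmetrization is also used in~\cite{MA}.
For system~\eqref{eq:model},
\begin{equation}\label{eq:G}
G(t)=\alpha(t)D+(1-\alpha(t))M,\qquad D=\diag(\rzero^i),\qquad M=\sum_k\rzero^k\,v_kv_k^\top,
\end{equation}
where $(v_k)_i=p_{ik}(n_i/P_k^{\eff})^{1/2}$.
Both $D$ and $M$ are positive semidefinite and have nonnegative entries.

We write $X\preceq Y$ when $Y-X$ is positive semidefinite, and $\sqrt n$ for the vector with entries $\sqrt{n_i}$. Then
\begin{equation}\label{eq:facts}
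(v_kv_k^\top\sqrt n)_i=p_{ik}\sqrt{n_i},\qquad
(\overline G\sqrt n)_i=w_i\sqrt{n_i},\qquad
v_kv_k^\top\preceq\diag(p_{1k},\dots,p_{Kk}).
\end{equation}
The first two relations follow from $v_k^\top\sqrt n=(P_k^{\eff})^{1/2}$.
The third is the Cauchy--Schwarz inequality $(\sum_ip_{ik}\sqrt{n_i}\,x_i)^2\le P_k^{\eff}\sum_ip_{ik}x_i^2$.
It shows that $M$ is continuous in $P$ even where some $P_k^{\eff}$ vanishes.
By Lemma~\ref{lem:char}, $\rzero$ is then continuous in $(\beta,P)$.

\section{Proofs}\label{app:proofs}

We begin with three lemmas.
The first estimates the constant, the second reduces the problem to block schedules, and the third is the matrix inequality on which the main bound rests.
We use the expansion
\begin{equation}\label{eq:coth}
g(x):=x\coth x=1+\sum_{k\ge1}\frac{2x^2}{x^2+k^2\pi^2}\le1+\frac{x^2}3 .
\end{equation}

\begin{lemma}\label{lem:kappa}
The maximum in~\eqref{eq:kappa} is attained in $(0,1)$, and $1<\kappa(\tau)\le\min\{2,\,1+\tau^2/192\}$.
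\end{lemma}

\begin{proof}
We have $\kappa_0=\kappa_1=1$ and $\kappa_s\le2$.
Strict concavity of $\tanh$ on $[0,\infty)$ gives $\kappa_s>1$ for $0<s<1$.
Put $x=\tau/4$.
Comparing the series in~\eqref{eq:coth} term by term gives $g(x)-g(sx)\le(1-s^2)x^2/3$.
Since $g(sx)\ge1$,
\[
\frac{\tanh(sx)}{\tanh x}=s\,\frac{g(x)}{g(sx)}\le s+\frac{s(1-s^2)x^2}3 .
\]
Hence $\kappa_s\le1+s(1-s)x^2/3\le1+\tau^2/192$.
\end{proof}

For $z\ge0$, set
\begin{equation}\label{eq:AH}
A=z\tau\abar D,\qquad H=z\tau(1-\abar)M .
\end{equation}
For a block schedule, $\Phi(z)$ is similar to $e^He^A$.

\begin{lemma}\label{lem:block}
For every schedule, $\rho(\Phi(z))\le\rho(e^He^A)$.
\end{lemma}

\begin{proof}
If $\abar\in\{0,1\}$, then $\alpha$ is constant almost everywhere and equality holds.
Otherwise, the schedules $(1-\varepsilon)\alpha+\varepsilon\abar$ have mean $\abar$ and converge uniformly to $\alpha$ as $\varepsilon\to0$.
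By continuity, we may therefore assume that $1-\alpha\ge\delta$ for some $\delta>0$.

Divide $[0,T]$ into consecutive intervals $\Delta_1,\dots,\Delta_J$ on which $1-\alpha$ has the same integral.
Each has length at most $T/(\delta J)$.
The numbers $m_j=(\abar T)^{-1}\int_{\Delta_j}\alpha$ form a probability vector, and $m_j=O(1/J)$.
The integral of $z\nu G$ over $\Delta_j$ is $m_jA+H/J$.
So the solution matrix over $\Delta_j$ is $e^{H/J}e^{m_jA}+O(J^{-2})$ and has norm at most $1+O(1/J)$, uniformly in $j$.
It follows that
\[
\Phi(z)=W_J(m)+O(1/J),\qquad W_J(m)=e^{H/J}e^{m_JA}\cdots e^{H/J}e^{m_1A}.
\]

Now let $m$ range over all probability vectors.
The matrix $A$ is diagonal and $e^{H/J}$ has nonnegative entries.
Each entry of $W_J(m)$ is thus a nonnegative combination of exponentials of linear forms in $m$, and is log-convex or identically zero.
By Kingman's theorem, $\rho(W_J(m))$ attains its maximum at a vertex of the simplex.
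At a vertex, $W_J(m)$ is similar to $e^He^A$.
Hence $\rho(W_J(m))\le\rho(e^He^A)$ for all $m$, and we let $J\to\infty$.
\end{proof}

The Mond--Pe\v{c}ari\'c method~\cite{FMPS} compares matrix exponentials by bounding the exponential by a chord.
In the next proof we use a fractional linear function instead, which gives the exact constant.

\begin{lemma}\label{lem:matrix}
Let $\tau>0$, and let $A$ and $H$ be any real symmetric positive semidefinite matrices with $\rho(A+H)\le\tau/\kappa(\tau)$.
Then $\rho(e^He^A)\le e^\tau$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\tau)$, $\ell=\tau/\kappa$ and $\theta=\tanh(\tau/4)$.
For $0\le a\le\ell$, define
\[
f(a)=\frac{1+\theta(2a/\ell-1)}{1-\theta(2a/\ell-1)}=\frac2{1+\theta-2\theta a/\ell}-1 .
\]
The first expression shows that $f>0$ and $f(\ell-a)=1/f(a)$.
Inversion reverses the order of positive definite matrices, so the second shows that $0\preceq X\preceq Y\preceq\ell\,\Id$ implies $f(X)\preceq f(Y)$.

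We claim that
\begin{equation}\label{eq:scalar}
e^{a-\tau/2}\le f(a)\qquad\text{for }0\le a\le\ell .
\end{equation}
Put $s=2a/\tau-1$, which lies in $[-1,1]$. Then
\[
e^{a-\tau/2}=\frac{1+\tanh(s\tau/4)}{1-\tanh(s\tau/4)},\qquad\frac{2a}\ell-1=\kappa(1+s)-1 .
\]
So~\eqref{eq:scalar} is equivalent to $\tanh(s\tau/4)/\theta\le\kappa(1+s)-1$.
For $s\ge0$, this is the definition of $\kappa$.
For $s<0$, convexity of $\tanh$ on $(-\infty,0]$ gives $\tanh(s\tau/4)/\theta\le s$, and $s\le\kappa(1+s)-1$ because $\kappa\ge1$.

By hypothesis, $0\preceq A\preceq\ell\,\Id-H\preceq\ell\,\Id$.
Applying~\eqref{eq:scalar} to the eigenvalues of $A$ and of $H$, we obtain
\[
e^A\preceq e^{\tau/2}f(A)\preceq e^{\tau/2}f(\ell\,\Id-H)=e^{\tau/2}f(H)^{-1}\preceq e^\tau e^{-H}.
\]
Thus $e^{H/2}e^Ae^{H/2}\preceq e^\tau\Id$.
The matrix on the left is positive definite and similar to $e^He^A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
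Since $\overline G$ is positive semidefinite, $\overline G^{\,2}\preceq\rbar\overline G$.
Evaluating both quadratic forms at $\sqrt n$ and using~\eqref{eq:facts} gives $\sum_in_iw_i^2\le\rbar\sum_in_iw_i$, which is the first inequality.
The second is in Lemma~\ref{lem:char}.

For the third, take $z=1/(\kappa(\tau)\rbar)$ in~\eqref{eq:AH}.
Then $A+H=z\tau\overline G$ has spectral radius $\tau/\kappa(\tau)$.
Lemmas~\ref{lem:block} and~\ref{lem:matrix} give $\varphi(z)\le\tau$, so $z\le1/\rzero$ by Lemma~\ref{lem:char}.

The fourth is the upper bound in~\eqref{eq:old}, which holds because the nonnegative matrix $N^{-1/2}\overline GN^{1/2}$ has row sums $w_i$.
The estimates for $\kappa$ are Lemma~\ref{lem:kappa}.
Finally, Lemma~\ref{lem:block} says that block schedules maximize $\varphi(z)$ for every $z\ge0$.
By Lemma~\ref{lem:char}, they maximize $\rzero$.
\end{proof}

The extremal examples use matrices of rank one.
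Let $\xi$ and $\zeta$ be unit vectors in dimension at least two, let $q=|\xi^\top\zeta|$, and let $a,b\ge0$.
On a plane containing both vectors, the eigenvalues of $a\xi\xi^\top+b\zeta\zeta^\top$ are the roots $X$ of
\begin{equation}\label{eq:sum}
(X-a)(X-b)=abq^2 .
\end{equation}
On that plane, $e^{b\zeta\zeta^\top}e^{a\xi\xi^\top}$ has determinant $e^{a+b}$ and trace $e^a+e^b+q^2(e^a-1)(e^b-1)$.
On the orthogonal complement it is the identity.
The logarithm of its spectral radius is therefore
\begin{equation}\label{eq:Psi}
\Psi(a,b,q)=\frac{a+b}2+\arcosh\Big(\cosh\frac{a-b}2+2q^2\sinh\frac a2\sinh\frac b2\Big).
\end{equation}
In particular, $\Psi(a,a,q)=a+2\arsinh(q\sinh(a/2))$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $0<s<1$, put
\[
q=\frac{\sinh((1-s)\tau/4)}{\sinh((1+s)\tau/4)}\in(0,1).
\]
Then $\Psi(a,a,q)=\tau$ for $a=(1+s)\tau/2$.
The addition formulas give
\[
\frac2{1+q}=\frac{\sinh((1+s)\tau/4)}{\sinh(\tau/4)\cosh(s\tau/4)}=1+\frac{\tanh(s\tau/4)}{\tanh(\tau/4)} .
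\]
Suppose that a network with a block schedule has $\abar D=\xi\xi^\top$ and $(1-\abar)M=\zeta\zeta^\top$, where $\xi$ and $\zeta$ are unit vectors with $\xi^\top\zeta=q$.
Then $\varphi(z)=\Psi(z\tau,z\tau,q)$.
By~\eqref{eq:sum} and Lemma~\ref{lem:char},
\begin{equation}\label{eq:extremal}
\rbar=1+q,\qquad\rzero=\frac2{1+s}=\kappa_s(\tau)\,(1+q).
\end{equation}

(i) Take $\rzero^1=2$, $\rzero^i=0$ for $i\ge2$, and $p_{i1}=1$ for all $i$.
Let $n_1=q^2$ and $n_i=(1-q^2)/(K-1)$ for $i\ge2$, with $K$ so large that $n_1$ is the largest population.
Then $D/2=\xi\xi^\top$ and $M/2=\zeta\zeta^\top$, with $\xi=(1,0,\dots,0)$ and $\zeta=\sqrt n$.
By~\eqref{eq:extremal}, $\rzero/\rbar=\kappa_s(\tau)$.
As $s$ runs through $(0,1)$, this takes every value in $(1,\kappa(\tau)]$.
The value $1$ occurs for $P=\Id$, since $G$ is then constant.

(ii) Choose $s$ with $\kappa_s(\tau)=\kappa(\tau)$, and take
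\[
n=(1+q,\,1-q,\,1),\qquad
(\rzero^i)_i=\Big(\frac1\abar,\ 0,\ \frac{1+q}{1-\abar}\Big),\qquad
P=\begin{bmatrix}0&\frac1{1+q}&\frac q{1+q}\\0&0&1\\0&1&0\end{bmatrix}.
\]
Then $w_1=w_2=1+q$, and $w_3=(1+q)\abar/(1-\abar)\le1+q$.
Also $P_1^{\eff}=0$ and $P_3^{\eff}=1$, so
\[
\abar D=\diag(1,0,w_3),\qquad(1-\abar)M=\zeta\zeta^\top,\qquad\zeta=\big(q,\sqrt{1-q^2},0\big).
\]
The third coordinate decouples, and both of its reproduction numbers equal $w_3$.
The first two coordinates satisfy~\eqref{eq:extremal}.
Hence $\rbar=\max_iw_i=1+q$ and $\rzero=\kappa(\tau)(1+q)$.

(iii) Take $\rzero^1=\max_iw_i$ and $\rzero^k=0$ for $k\ge2$, with $p_{i1}=w_i/\rzero^1$ and $p_{i2}=1-p_{i1}$.
This network has the prescribed vector $w$.
Its matrix $G$ is constant and has rank one.
So $G^2=\rzero G$, and the first two inequalities in~\eqref{eq:main} are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
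Let $\sqrt c$ be the vector with entries $\sqrt{c_i}$, and put $C(d)=\diag(d)+\sqrt c\,\sqrt c^{\,\top}$.
By a Schur complement, $x\,\Id-C(d)$ is positive definite exactly when $x>\max_id_i$ and $\sum_ic_i/(x-d_i)<1$.
So $\Theta(d)$ is the largest eigenvalue of $C(d)$.
By~\eqref{eq:G},
\[
\overline G=\abar D+(1-\abar)\sum_{k\ne h}\rzero^k\,v_kv_k^\top+\sqrt c\,\sqrt c^{\,\top}.
\]
Deleting the off-diagonal entries of the middle sum gives $C(d^-)$.
Thus $0\le C(d^-)\le\overline G$ entrywise, and $\Theta(d^-)\le\rbar$.

The last relation in~\eqref{eq:facts} gives $\overline G\preceq C(d^+)$, so $\rbar\le\Theta(d^+)$.
The first relation shows that the nonnegative matrix $N^{-1/2}C(d^+)N^{1/2}$ has row sums $w_i$, so $\Theta(d^+)\le\max_iw_i$.
The bounds for $\rzero$ follow from Theorem~\ref{thm:main}.

Under Assumption~\ref{ass:metro}, only its own residents work in a city $k\ge2$.
Hence $n_ip_{ik}^2/P_k^{\eff}=p_{ik}$ for every workplace $k\ge2$, and $d^-=d^+$ has the stated form.
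\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radicals}]
For $K=5$, take rational $\gamma$ and $\mu$, and
\[
\abar=\tfrac12,\qquad p_{i1}=\tfrac12\ \ (i\ge2),\qquad n=(4,1,1,1,1),\qquad(\rzero^i)_i=\tfrac1{12}(36,23,22,21,20).
\]
Then $P_1^{\eff}=6$, $16c=(16,1,1,1,1)$ and $16d=(24,23,22,21,20)$.
Put $\Pi(x)=\prod_{j=20}^{24}(x-j)$.
By Theorem~\ref{thm:hub}, $16\rbar$ is a root of the monic integer polynomial
\[
Q(x)=\Pi(x)\Big(1-\frac{16}{x-24}-\sum_{j=20}^{23}\frac1{x-j}\Big).
\]
Since $16\equiv1\pmod{15}$, we have $Q\equiv\Pi-\Pi'\pmod{15}$. This gives
\[
Q\equiv x^5-x+1\pmod5,\qquad Q\equiv x(x+1)(x^3+x^2+2)\pmod3 .
\]
The first reduction is an Artin--Schreier polynomial, irreducible over $\mathbb F_5$, so $Q$ is irreducible over $\mathbb Q$.
In the second, the cubic has no root in $\mathbb F_3$.

By Dedekind's theorem, the degrees of the irreducible factors of a squarefree reduction form the cycle type of an element of the Galois group.
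This group therefore contains a $5$-cycle and a $3$-cycle, and so contains $A_5$.
It is not solvable, and no root of $Q$ is expressible by radicals.

For $K>5$, divide city $5$ into $K-4$ equal cities with the same infection rate and commuting fraction.
This leaves $\Theta(d)$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
With $(v_k(t))_i=\pi_{ik}(t)(n_i/P_k^{\eff}(t))^{1/2}$, the same symmetrization gives
\[
\nu G(t)=\diag\Big(\big(1-\textstyle\sum_k\pi_{ik}(t)\big)\beta_i(t)\Big)+\displaystyle\sum_k\beta_k(t)\,v_k(t)v_k(t)^\top .
\]
This matrix is bounded and positive semidefinite, with nonnegative entries.
Lemma~\ref{lem:char} gives $\rbar\le\rzero$.

\emph{Upper bound.}
The argument is in the spirit of Lyapunov-type inequalities for periodic equations.
By the proof of Lemma~\ref{lem:char}, there is a nonzero real $T$-periodic solution of
\[
x'+\nu x=\frac\nu{\rzero}\,y,\qquad y=G(t)x .
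\]
Taking the scalar product with $x$ and integrating gives
\[
E:=\frac1T\int_0^Tx^\top Gx\,dt=\frac{\rzero}T\int_0^T|x|^2\,dt>0 .
\]
Let $\hat y_k=T^{-1}\int_0^Te^{-2\pi\mathrm ikt/T}y\,dt$, and define $\hat x_k$ likewise.
The equation gives $\rzero\hat x_k=\tau\hat y_k/(\tau+2\pi\mathrm ik)$.
Taking real parts in Parseval's identity, we obtain
\[
\rzero E=\sum_{k\in\mathbb Z}\frac{\tau^2}{\tau^2+4\pi^2k^2}\,|\hat y_k|^2 .
\]
Since $G(t)$ is positive semidefinite, every unit vector $\xi\in\mathbb C^K$ satisfies
\[
|\xi^*\hat y_k|\le\frac1T\int_0^T(\xi^*G\xi)^{1/2}(x^\top Gx)^{1/2}\,dt\le(\xi^*\overline G\xi)^{1/2}E^{1/2}\le(\rbar E)^{1/2}.
\]
So $|\hat y_k|^2\le\rbar E$ for all $k$.
By~\eqref{eq:coth}, $\rzero\le g(\tau/2)\rbar\le(1+\tau^2/12)\rbar$.

\emph{Optimality.}
Let $m\ge2$ and $L=m^2$.
Take $L$ cities indexed by $\mathbb Z/L\mathbb Z$, each with unit population and zero infection rate.
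Add one city $*$ with $\beta_*=m\nu$, whose residents are always at work in city $0$.
The row and column of $G$ indexed by $*$ vanish, and we discard them.

During the time slot $[jT/L,(j+1)T/L)$, let all residents of the cities $j,\dots,j+m-1$ work in $*$, and let the residents of the other $L-m$ cities stay at home.
If $\chi_j$ is the indicator vector of these $m$ cities, then $G=\chi_j\chi_j^\top$ on slot $j$.
All row sums of $\overline G$ equal $m^2/L=1$, so $\rbar=1$.
The solution matrix of $x'=z\nu Gx$ over slot $j$ is
\[
U_j=\Id+\frac{e^{z\tau/m}-1}m\,\chi_j\chi_j^\top .
\]
Define positive vectors $x_j$ and a number $\sigma_m$ by
\[
x_j=\sum_{l=-\infty}^{j-1}e^{\tau l/L}\chi_l,\qquad
\sigma_m=\frac1{m^2}\sum_{l\ge1}e^{-\tau l/L}\max\{m-\operatorname{dist}(l,L\mathbb Z),\,0\}.
\]
The maximum in this sum equals $\chi_j^\top\chi_{j-l}$, because $L\ge2m$.
Hence $\chi_j^\top x_j=m^2\sigma_me^{\tau j/L}$.

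Choose $z>0$ with $m\sigma_m(e^{z\tau/m}-1)=1$.
Then $U_jx_j=x_{j+1}$ for all $j$, and so $\Phi(z)x_0=x_L=e^\tau x_0$.
As $x_0$ is positive, $\varphi(z)=\tau$.
Therefore
\[
\rzero=\frac1z=\frac\tau{m\log(1+1/(m\sigma_m))}\ge\tau\sigma_m .
\]
In $\sigma_m$, group the indices as $l=kL+r$ with $|r|<m$, and use $e^{-\tau l/L}\ge e^{-k\tau}e^{-\tau/m}$.
The weights $m-|r|$ add up to $m(m-1)/2$ for $k=0$, and to $m^2$ for each $k\ge1$. Thus
\[
\frac{\rzero}{\rbar}\ge\tau e^{-\tau/m}\Big(\frac{m-1}{2m}+\frac1{e^\tau-1}\Big).
\]
The right-hand side tends to $(\tau/2)\coth(\tau/2)$ as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vac}]
Let $\mathcal S=\diag(\mu/(\mu+u_i))$.
Vaccination replaces $F(t)$ by $\mathcal SF(t)$, which is conjugate to $\nu\mathcal S^{1/2}G(t)\mathcal S^{1/2}$ by a constant diagonal matrix.
So $D$ and $M$ are replaced by $\mathcal SD$ and $\mathcal S^{1/2}M\mathcal S^{1/2}$.
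These matrices are positive semidefinite with nonnegative entries, and the first is diagonal.
The proof of the second and third inequalities in~\eqref{eq:main} used no other property.
Finally, for every $u\in U$,
\[
\rzero(u^*)\le\kappa(\tau)\rbar(u^*)\le\kappa(\tau)\rbar(u)\le\kappa(\tau)\rzero(u).\qedhere
\]
\end{proof}

\section{Further remarks and extensions}\label{app:ext}

\subsection{The best constant for a prescribed night fraction}

By Theorem~\ref{thm:sharp}, $\kappa(\tau)$ is the largest value of $\rzero/\rbar$ for each fixed $\abar\in(0,1/2]$.
For longer nights, the best constant is given by an optimization in two variables.
For $0<\abar<1$, put
\[
\eta=\frac{1-\abar}{\abar},\qquad
\Omega=\{(x,y)\in(0,1)^2:\ x+y>1,\ y\le\eta\},\qquad
q(x,y)=\sqrt{\frac{(1-x)(1-y)}{xy}} .
\]
Recall the function $\Psi$ from~\eqref{eq:Psi}.

\begin{proposition}
For each $(x,y)\in\Omega$, the equation $\Psi(\tau x/r,\tau y/r,q(x,y))=\tau$ has a unique positive solution $r=r(x,y)$.
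In model~\eqref{eq:model}, the supremum of $\rzero/\rbar$ over all networks and all $T$-periodic schedules with mean $\abar$ equals $\sup_\Omega r$.
\end{proposition}

\begin{proof}
Let $(x,y)\in\Omega$, so that $q=q(x,y)$ lies in $(0,1)$.
Take a block schedule and three cities with
\[
n=(q^2,\,1-q^2,\,1),\qquad(\rzero^i)_i=\Big(\frac x\abar,\ 0,\ \frac y{1-\abar}\Big),\qquad p_{13}=p_{23}=p_{32}=1 .
\]
Then $\abar D=\diag(x,0,y/\eta)$ and $(1-\abar)M=y\zeta\zeta^\top$, with $\zeta=(q,\sqrt{1-q^2},0)$.
On the first two coordinates, the averaged reproduction number is $1$ by~\eqref{eq:sum}, and $\varphi(z)=\Psi(z\tau x,z\tau y,q)$.
By Lemma~\ref{lem:char}, this function is strictly increasing, $r(x,y)$ exists and is unique, and $r(x,y)\ge1$.
The third coordinate decouples and has reproduction number $y/\eta\le1$.
So this network has $\rzero/\rbar=r(x,y)$.

Conversely, consider any network.
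By Theorem~\ref{thm:main} we may take a block schedule, and by scaling we may take $\rbar=1$.
We may also assume $\rzero>1$.
Put $\ell=\tau/\rzero<\tau$, and define $A$ and $H$ by~\eqref{eq:AH} with $z=1/\rzero$.
Then $A+H\preceq\ell\,\Id$.
By~\eqref{eq:facts}, $\rho(M)\le\rho(D)$, so $\rho(H)\le\eta\rho(A)\le\eta\ell$.
Choose a real vector $\psi\ne0$ with $e^He^A\psi=e^\tau\psi$.

We reduce to rank one by the minimal positive extension of Krein and von Neumann.
Let $X=e^A-\Id\succeq0$.
Put $X_0=X\psi\psi^\top X/(\psi^\top X\psi)$, or $X_0=0$ if $X\psi=0$.
Then $X_0\psi=X\psi$, and $0\preceq X_0\preceq X$ by the Cauchy--Schwarz inequality.
The logarithm preserves the order of positive definite matrices~\cite[Chapter~V]{Bhatia}.
Hence $A_0=\log(\Id+X_0)$ has rank at most one, with $0\preceq A_0\preceq A$ and $e^{A_0}\psi=e^A\psi$.
The same construction for $H$ and the vector $e^A\psi$ gives a matrix $H_0$, and $e^{H_0}e^{A_0}\psi=e^\tau\psi$.

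Write $A_0=\ell x\,\xi\xi^\top$ and $H_0=\ell y\,\zeta\zeta^\top$ with unit vectors $\xi$ and $\zeta$, and let $q_0=|\xi^\top\zeta|$.
From $A_0+H_0\preceq\ell\,\Id$, $H_0\preceq\eta\ell\,\Id$, \eqref{eq:sum} and~\eqref{eq:Psi}, we get
\[
x,y\in[0,1],\qquad y\le\eta,\qquad xyq_0^2\le(1-x)(1-y),\qquad\tau\le\Psi(\ell x,\ell y,q_0).
\]
The function $\Psi(a,b,\cdot)$ is nondecreasing on $[0,1]$, with $\Psi(a,b,0)=\max\{a,b\}$ and $\Psi(a,b,1)=a+b$.
Since $\ell<\tau$, it follows that $x+y>1$ and $q_0>0$.
Then $xy>0$, and so $x,y<1$.
Thus $(x,y)\in\Omega$ and $q_0\le q(x,y)$.
We conclude that $\tau\le\Psi(\tau x/\rzero,\tau y/\rzero,q(x,y))$, which means that $\rzero\le r(x,y)$.
\end{proof}

\end{document}
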